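# Universality of Online Minimum Description Length Passive-Aggressive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the dictionary form of *MDL-PA* can learn when its compressors may be chosen freely. This algorithm keeps one dictionary per class, predicts by shortest code length, and appends a margin-violating sample only to the dictionary of its true class. We prove that it can nevertheless simulate any deterministic online learner. Given a learner that makes $M$ mistakes on $n$-bit samples with a fixed number of labels, we construct compressors with which MDL-PA makes $\tilde O(nM)$ mistakes, provided each sample carries a few fresh random bits. The simulation is efficient and tolerates label noise. It is also optimal: over binary partial concept classes of Littlestone dimension $d$, the best worst-case mistake bound of MDL-PA is $\tilde\Theta(nd)$. For total concept classes, we show that finite Littlestone dimension suffices for a finite mistake bound, with no randomness and no dependence on sample length.

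## 1 Introduction

A lossless compressor becomes a classifier once each class has its own dictionary: a sample receives the label whose dictionary encodes it most briefly [8, 12]. Hurwitz, Raff, and Nicholas [16] made this Minimum Description Length (MDL) rule into an online Passive-Aggressive algorithm, MDL-PA. They proved a mistake bound for an idealized update on explicit distributions, and noted that it does not carry over to the dictionary algorithm used in their experiments. That algorithm works under a severe restriction. A class model never stores a sample of another class. It is not told which class defeated it, or that it has wrongly claimed a sample. This raises the question: *how much of online learning is possible when each class is modeled only from its own mistakes?*

We show that all of it is possible, at the price of a factor of about the sample length. The idea is that a mistake tells the true class that another class had a shorter code. Suitable code lengths turn this event into a noisy communication channel, over which the classes exchange the few samples a discriminative learner needs. The difficulty is that the classes have no common clock, and an adversary decides which of them receives data.

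We make three contributions. **(1)** We compile any deterministic online learner into compressors for MDL-PA, multiplying its mistake bound by $\tilde O(K^7n)$ for $K$ labels and $n$-bit samples (Theorem 1). The result extends to noisy streams (Corollary 1). **(2)** We prove that no compressors, efficient or not, can avoid a factor $\Omega(n/\log n)$ in general (Theorem 2). **(3)** We prove that a total concept class is learnable by deterministic MDL-PA exactly when its Littlestone dimension is finite (Theorem 3). Some change of compressor is needed for such results, since Lempel-Ziv dictionaries can make exponentially many mistakes on a single fixed concept (Proposition 1).

We review earlier work in §2, define the model in §3, construct the compressors in §4, analyze them and prove the remaining theorems in §5, and conclude in §6.

## 2 Background and related work

**Class-conditional learning** Goldberg [13, 14] studied the offline PAC model in which each class is given to a separate learner and their scores are compared. He gave algorithms for particular concept classes and asked whether the restriction makes learning harder. Long, Servedio, and Simon [18] exhibited a problem that a discriminative learner solves and no such generative learner does. In their setting the class models do not interact. In MDL-PA they interact through the selection of updates, and we measure the power of that interaction. To our knowledge, no general upper or lower bound was known for this online model.

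**Mistake-bounded online learning** The optimal deterministic mistake bound of a concept class is its Littlestone dimension [17, 11, 2]. A few classical algorithms already split by class. The binary perceptron compares a sum over positive mistakes with a sum over negative mistakes, and the nested-difference algorithm of Helmbold, Sloan, and Warmuth [15] builds each layer from examples of one label. In contrast, multiclass Passive-Aggressive learning [10] also updates a competing class.

**Techniques** Our simulation is in the spirit of Abbe and Sandon's emulation of general learners by gradient descent [1]. Communication through losses appears in multiplayer bandits [6], where the players share a clock. Our bookkeeping uses vector clocks [19]. The lower bound combines inner-product extraction [9] with a second-moment argument of the kind used for statistical queries [5]. Theorem 3 uses Shelah's 2-rank [20] to prioritize overlapping regions, much as depth does in [15].

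## 3 MDL-PA with arbitrary dictionary compressors

Let $\mathcal X$ be a set of binary strings and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. A *dictionary* is a finite list of samples. A *compressor* assigns ideal code lengths $L(x\mid D)$, in bits, with $\sum_x2^{-L(x\mid D)}\le1$ for every dictionary $D$. Class $y$ uses a compressor $L^y$. Algorithm 1 is the dictionary algorithm of [16], with margin $\rho\ge0$.

> **Algorithm 1** Dictionary MDL-PA
>
> Start with empty dictionaries $D^1,\dots,D^K$. In round $t$:
> 1. Predict $\hat y_t=\arg\min_yL^y(x_t\mid D^y)$, with ties going to the smallest label.
> 2. Receive $y_t$ and set $\gamma_t=\min_{y\ne y_t}L^y(x_t\mid D^y)-L^{y_t}(x_t\mid D^{y_t})$.
> 3. If $\gamma_t<\rho$ or $\hat y_t\ne y_t$, append $x_t$ to $D^{y_t}$.

In *salted* MDL-PA, Algorithm 1 is run on the samples $(\theta_t,x_t)$, where the *salts* $\theta_t$ are independent draws from a fixed distribution on a finite set. The compressors remain deterministic. An adversary may choose $(x_t,y_t)$ knowing the entire past, but not $\theta_t$.

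A *concept class* $\mathcal H$ is a set of partial functions from $\mathcal X$ to $\mathcal Y$. Partial functions express promises such as a margin condition [2]. The class is *total* if its members are defined everywhere. A stream is *realizable* if each finite prefix is labeled by some $h\in\mathcal H$. We write $d(\mathcal H)$ for the Littlestone dimension, that is, the least mistake bound of a deterministic learner on realizable streams.

It is convenient to design scores and then convert them to code lengths.

**Lemma 1** (Scores as codes)**.** *Let $\sigma^y(x,D)\in\{0,\dots,Q\}$ be any scores, let $L_0$ be any code that ignores the dictionary, and let $\epsilon>0$ satisfy $\epsilon\ge\rho$. Then*

$$L^y(x\mid D)=L_0(x)+\epsilon\,\bigl(Q-\sigma^y(x,D)\bigr)$$

*defines compressors. With them, MDL-PA predicts a class of highest score, and it is passive whenever the true class has strictly the highest score.*

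*Proof.* Since $L^y\ge L_0$, Kraft's inequality holds. A strictly highest score gives a correct prediction and $\gamma_t\ge\epsilon\ge\rho$. □

For $\rho=0$ we may take $\epsilon=1/Q$, which keeps the code lengths within one bit of any chosen $L_0$.

### 3.1 Comparison with Lempel-Ziv dictionaries

Let $K=2$, and write samples as $buv$ with $b$ a bit and $u,v\in\{0,1\}^m$. Call a compressor *$c$-copying* if $L(buv\mid D)\le m+c$ whenever the last entry of $D$ ends in $u$. An LZ77 coder that sends $u$ as one back-reference and the rest as literal runs has $c=O(\log m)$.

**Proposition 1** (Copying prevents learning)**.** *Suppose both classes use the same $c$-copying compressor, for an integer $c<m$. For every margin, there is a stream whose labels are given by the first bit and on which MDL-PA errs in each of the first $2^{m-c}$ rounds.*

Proof in Appendix A.1. Table 1 sets this beside our main results.

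Table 1: Worst-case mistakes for two labels, $n$-bit samples, and Littlestone dimension $d$.

| Learner | Mistakes |
|---|---|
| Best unrestricted deterministic learner | $d$ |
| MDL-PA with an LZ77 coder as above | at least $2^{n/2-O(\log n)}$, even for $d=0$ |
| Salted MDL-PA, best compressors | $\tilde\Theta(nd)$ |
| Unsalted MDL-PA, best compressors, total class | bounded in terms of $d$ alone |

## 4 Simulating a learner through mistakes

Let $\mathcal X=\{0,1\}^n$, and let $\mathcal A$ be a deterministic online learner. We assume that $\mathcal A$ changes its hypothesis only after its own mistakes. Discarding correctly classified examples achieves this and preserves the guarantees used below. Given a mistake budget $N$ and $\delta\in(0,1)$, set

$$S=\lceil\log_2(nN+1)\rceil,\qquad \lambda=\bigl\lceil\ln(6K^2S2^SN/\delta)\bigr\rceil,\qquad B=3\cdot10^4K^5S^3\lambda n.$$

**Salt.** A salt is a tuple $\theta=(j,k,s,c,b,f)$. The labels $j,k\in\mathcal Y$, the scale $s\in\{0,\dots,S-1\}$, and the bit $b$ are independent and uniform. Given these, $c$ is uniform in $\{1,\dots,2^s\}$. The flag $f$ is an independent bit that equals $1$ with probability $1/B$.

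**State.** The *tape* of class $y$ is the concatenation of the flagged samples in $D^y$, without their salts. Class $y$ keeps a *copy* of each tape $j$, intended to be a prefix of it. We write $v_y(j)$ for the length of this copy. Copies start empty, and a class's copy of its own tape is always complete.

Class $y$ also runs a private instance of $\mathcal A$, with hypothesis $h_y$. Whenever its copy of tape $j$ gains a complete $n$-bit sample $x$, it feeds $(x,j)$ to this instance.

**Score.** Given $(\theta,x)$, class $y$ writes

$$v_y(j)=2^{s+1}a_y+r_y,\qquad 0\le r_y<2^{s+1}.$$

*Chunk* $(s,a)$ of a tape consists of the $2^s$ positions that follow position $2^{s+1}a$. Thus $y$ holds all of chunk $(s,a_y)$ of tape $j$ exactly when $r_y\ge2^s$. Let $\beta_y=1$ if it does and the $c$th bit of that chunk equals $b$, and let $\beta_y=0$ otherwise. The score is

$$\sigma^y=\Bigl(\mathbf 1[h_y(x)=y],\ \ a_y,\ \ \beta_y,\ \ v_y(k),\ \ \textstyle\sum_iv_y(i),\ \ y\Bigr),\tag{1}$$

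ordered lexicographically. Informally, a class claims the samples its hypothesis assigns to it, and conflicts go to the class that knows more.

**Update.** A *channel* is a tuple $(y,j,s,a)$ with $j\ne y$. It collects the evidence that class $y$ has about chunk $(s,a)$ of tape $j$.

> **Algorithm 2** State update when $(\theta,x)$ is appended to $D^y$
>
> 1. If $k=y$, $j\ne y$, and $r_y<2^s$, then:
>    - Cast a *vote* for the value $b$ at position $c$ of channel $(y,j,s,a_y)$.
>    - If this position is undecided, has $\nu$ votes, and one value leads by more than $\sqrt{2\lambda\nu}$, *decide* that value.
>    - If all positions of the channel are decided, extend the copy of tape $j$ to the end of the chunk with the decided values.
> 2. If $f=1$, add $x$ to tape $y$.
> 3. Feed any newly completed samples to the private learner.

Dictionary entries after the $N$th are ignored, so all lengths stay below $2^S$. The state is a function of $y$ and $D^y$ alone, and Lemma 1 turns (1) into compressors. Scores never tie, so updates occur exactly on mistakes. Apart from calls to $\mathcal A$, computing a score takes time polynomial in $K$, $n$, $\lambda$, and the size of the dictionary.

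## 5 Theoretical analysis

### 5.1 The simulation

Consider a round with example $(x,y)$, before its salt is drawn. A *rival* is a class $z\ne y$ with $h_z(x)=z$.

- The round is a *learning round* if some class $z$, possibly $y$ itself, has $v_z(y)=v_y(y)$ and $h_z(x)\ne y$. We call $z$ a *witness*.
- It is a *reading round* if it is not a learning round and $v_z(j)>v_y(j)$ for some rival $z$ and some tape $j$.

**Lemma 2** (Rounds and votes)**.** *Suppose every copy is a prefix of its tape at the start of a round.*

*(i) A mistake can occur only in a learning round or a reading round.*

*(ii) Each channel that can receive a vote is in one of two cases, determined before the salt is drawn. In the* blank *case, given that a vote is cast there, its position and value are independent and uniform. In the* true *case, the whole chunk has been written on the tape, and given that a vote is cast there, its position is uniform and its value is the correct bit.*

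*(iii) A reading round casts a true vote with probability at least $1/(2K^2S)$.*

Proof in Appendix A.2.

**Lemma 3** (Accounting)**.** *On any stream, with probability at least $1-\delta/2$, the following holds after every round up to and including that of the $N$th mistake. Every copy is a prefix of its tape, and the number $m$ of mistakes of MDL-PA satisfies*

$$m\le4B\Bigl(K\sum_{z\in\mathcal Y}(\mu_z+1)+\lambda\Bigr),\tag{2}$$

*where $\mu_z$ counts the mistakes made so far by the private learner of class $z$.*

Proof in Appendix A.3. In words, tapes grow slowly enough that reading them accounts for at most half of the mistakes, and the rest are charged to the private learners.

**Theorem 1** (Universality)**.** *Suppose $\mathcal A$ makes at most $M$ mistakes on every stream realizable by $\mathcal H$, and let $\ell=\log_2(Kn(M+1)/\delta)$. For every margin, the construction of §4 gives compressors and $O(\ell)$-bit salts such that, on any adaptively chosen realizable stream, with probability at least $1-\delta$, salted MDL-PA makes*

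$$O\bigl(K^7\,n\,(M+1)\,\ell^5\bigr)$$

*mistakes in total, however long the stream is.*

*Proof.* Take $N=\lceil2^{C\ell}\rceil$, so that $S,\lambda=O(C\ell)$. On the event of Lemma 3, the private learners receive only correctly labeled examples from the stream, so $\mu_z\le M$. Then (2) gives

$$m\le4B\bigl(K^2(M+1)+\lambda\bigr)=O\bigl(C^5K^7n(M+1)\ell^5\bigr).$$

For a large enough absolute constant $C$, this is less than $N$. The $N$th mistake therefore never occurs, and the bound holds for all time. □

In particular, every class with a deterministic polynomial-time learner and a polynomial mistake bound is learnable in polynomial time, with polynomially many mistakes, by salted MDL-PA. The factor $n$ does not multiply the label noise.

**Corollary 1** (Noisy streams)**.** *Suppose $\mathcal A$ makes at most $M+\alpha E$ mistakes on any sequence that some $h\in\mathcal H$ labels correctly in all but $E$ rounds. Fix such a stream of length $T$ and take $N=T$. With probability at least $1-\delta$, salted MDL-PA makes at most*

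$$8K^2\alpha E+O\bigl(K^7n(M+\alpha+1)\log^5(KnT/\delta)\bigr)$$

*mistakes.*

Proof in Appendix A.4.

### 5.2 A matching lower bound

We hide a low-rank matrix in the relations between samples of different labels. A few samples of each label reveal it, but comparisons of code lengths do not.

Let $K=2$, let $T$ be large, and let $q\in[T^6,2T^6]$ be prime. For $t\le T$, a sample with time stamp $t$ has the form

$$x_t=(t,k_t,u_t,p_t),\qquad k_t,u_t\in\mathbb F_q^{14T},\quad p_t\in\mathbb F_q^{t-1}.$$

It takes $O(T\log T)$ bits. Two samples with stamps $i<t$ determine the entry

$$G_{ti}=\langle u_t,k_i\rangle+p_t(i).\tag{3}$$

The *planted stream* is drawn as follows. Choose the labels $y_t$, the vectors $k_t,u_t$, and hidden scalars $a_t,b_t,c_t\in\mathbb F_q$ independently and uniformly. For $i<t$, set

$$G_{ti}=b_i+a_tc_i\quad\text{if }y_i\ne y_t,$$

and choose $G_{ti}$ independently and uniformly if $y_i=y_t$. Then define $p_t$ by (3).

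**Lemma 4** (The planted structure is invisible)**.** *For all large $T$, and for any compressors, margin, salt distribution, and initial dictionaries, the expected fraction of mistakes on the planted stream is at least $1/2-6/T^2$.*

Proof in Appendix A.5.

**Theorem 2** (Optimality)**.** *For all large $n$ and all integers $10\le d\le2^{n/2}$, there is a binary partial class $\mathcal H$ on $\{0,1\}^n$ with $d(\mathcal H)\le d$ and the following property. For any compressors, margin, and salt distribution, some fixed realizable stream causes $\Omega(nd/\log n)$ mistakes, both in expectation and with probability at least $1/5$.*

*Proof.* Take six samples in order of their stamps. They define a $3\times3$ submatrix of $G$, with the first three as columns and the last three as rows. Their labels are *split* if they read $(1,1,1,2,2,2)$ or $(2,2,2,1,1,1)$. Call a labeled stream $(x_t,y_t)_{t\le T}$ *good* if, for every six samples:

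- the determinant is zero when the labels are split;
- the determinant is nonzero when the labels differ from a split pattern in exactly one place.

Let $\mathcal H_0$ consist of the good streams, each viewed as a partial function on its $T$ samples.

*The planted stream is usually good.* For split labels, all three rows are combinations of the restrictions of $b$ and $c$, so the determinant vanishes. If one label differs, one row or column consists of free uniform entries. The cofactor of such an entry has the form $\pm(a_t-a_{t'})(b_ic_{i'}-c_ib_{i'})$. Hence the determinant is a nonzero polynomial of degree at most $5$ in independent uniform variables. By the Schwartz–Zippel lemma, the stream fails to be good with probability at most $\binom T6\cdot5/q\le1/144$. By Lemma 4, the expected fraction of mistakes conditional on goodness is at least $1/3$.

*The class $\mathcal H_0$ is easy to learn in any order.* A learner remembers every sample. On a new sample it predicts $2$ until it has seen five distinct samples of label $1$, and then predicts $1$ until it has seen five of label $2$. This costs at most ten mistakes.

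Comparing the third-smallest stamps of the two labels now gives six known samples with split labels. Given a new sample, the learner substitutes it for one of the first three if its stamp precedes the third, and for one of the last three otherwise. The determinant vanishes exactly when the new sample has the label of the one it replaced. So no further mistakes occur, and $d(\mathcal H_0)\le10$.

*Repetition.* Take $\lfloor d/10\rfloor$ disjoint copies of the domain, distinguished by a prefix. Let $\mathcal H$ consist of all choices of one concept of $\mathcal H_0$ on each copy. Then $d(\mathcal H)\le d$, and the samples fit in $n$ bits for some $T=\Theta(n/\log n)$. Present one independent planted stream per copy, each conditioned to be good. Lemma 4 allows arbitrary initial dictionaries, so at least a third of all rounds are mistakes in expectation. Some fixed stream attains this average. On that stream, at least a sixth of the rounds are mistakes with probability at least $1/5$. □

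### 5.3 Total classes without randomness

The class in Theorem 2 is partial. For total classes, the dependence on $n$ can be removed together with the salt.

Let $\mathcal H$ be total, and let $\mathcal G$ consist of the sets $h^{-1}(y)$ and their complements. The empty set has *rank* $-1$, and nonempty sets have rank at least $0$. A set $Y$ has rank at least $r+1$ if, for some $g\in\mathcal G$, both $Y\cap g$ and $Y\setminus g$ have rank at least $r$. Rank is monotone under inclusion. For nonempty $Y$ of finite rank and $g\in\mathcal G$,

$$\operatorname{rk}(Y\cap g)=\operatorname{rk}Y\quad\Longrightarrow\quad\operatorname{rk}(Y\setminus g)<\operatorname{rk}Y.\tag{4}$$

The number $\Delta=\operatorname{rk}\mathcal X$ is the dual Littlestone dimension of $\mathcal G$. Suppose it is finite, and for $0\le r\le\Delta$ put

$$N_0=(18K)^{2^\Delta},\qquad m_r=2^{\Delta-r},\qquad W_r=3N_0(18K)^{-m_r},\qquad U_r=W_r^2/N_0.$$

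An *$m$-cell* is an intersection of at most $m$ members of $\mathcal G$. The compressor keeps a list of *adopted* cells, initially empty. The *cost* of $x$ is the least rank of an adopted cell containing it, or $\Delta+1$ if there is none. The score is $\Delta+1$ minus the cost. The *level* of a dictionary entry is its cost just before it was appended.

After each append, the compressor repeats the following step for as long as possible, using a fixed rule to choose among candidates:

> For some $r$, adopt an $m_r$-cell of rank $r$ that contains at least $W_r$ entries of level greater than $r$ lying in no previously adopted cell of rank $r$.

A dictionary with $e$ entries thus adopts at most $e/W_r$ cells of rank $r$.

**Lemma 5** (Cells hold few expensive entries)**.** *In a dictionary with at most $N_0$ entries, for each $0\le r\le\Delta$:*

*(a) a $2m_r$-cell of rank less than $r$ contains at most $U_r$ entries of level at least $r$;*

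*(b) an $m_r$-cell of rank at most $r$ contains at most $3W_r$ entries of level greater than $r$.*

Proof in Appendix A.6.

**Theorem 3** (Deterministic learnability)**.** *Let $\mathcal H$ be a total class and $\rho\ge0$. Some compressor gives unsalted MDL-PA a uniform finite mistake bound on realizable streams if and only if $d(\mathcal H)<\infty$. In that case one compressor, used by all classes, makes fewer than $(18K)^{2^\Delta}$ updates, and $\Delta$ is bounded in terms of $d(\mathcal H)$ and $K$.*

Proof in Appendix A.7.

## 6 Conclusion

Modeling each class only from its own mistakes does not limit what can be learned online. With short random salts, dictionary MDL-PA simulates any deterministic learner, and for two labels the worst-case price is the sample length up to logarithmic factors. For total classes, finite mistake bounds need no randomness. It remains open whether a polynomial simulation is possible without salts.

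## A Proofs

### A.1 Proof of Proposition 1

Let the labels alternate, starting with $y_1=2$. Let $x_t=b_tu_{t-1}u_t$, where $b_t$ encodes $y_t$ and the $u_t$ are independent uniform $m$-bit strings.

Let $D_t$ list all earlier samples with label $y_t$. It is independent of $(u_{t-1},u_t)$. By Kraft's inequality, at most $2^{m+c}$ strings have code length at most $m+c$ given $D_t$. Hence

$$\Pr[L(x_t\mid D_t)\le m+c]\le2^{c-m}.$$

By a union bound, some choice of the strings avoids this event for all $2\le t\le2^{m-c}$.

Round $1$ is a tie and therefore a mistake. If all rounds before $t$ are mistakes, the true class has dictionary $D_t$, and the other dictionary ends in $u_{t-1}$. The wrong class then has code length at most $m+c$, so round $t$ is also a mistake. □

### A.2 Proof of Lemma 2

Outside learning rounds we have $h_y(x)=y$, so $y$ beats every non-rival in the first coordinate of (1). Also, every rival $z$ has $v_z(y)<v_y(y)$, since otherwise it would be a witness.

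(i) If the round is not a reading round either, every rival has $v_z\le v_y$ coordinatewise. For a fixed salt, the pair $(a,\beta)$ is a lexicographically nondecreasing function of the length of the known prefix. So $(a_y,\beta_y)\ge(a_z,\beta_z)$ and $v_y(k)\ge v_z(k)$, while the fifth coordinate is strictly larger for $y$. Thus $y$ wins.

(ii) Fix $j\ne y$ and $s$ with $r_y<2^s$, and take $k=y$. A vote is then cast exactly when $y$ loses. Only the $\beta$ coordinates depend on $(c,b)$, and $\beta_y=0$.

If $y$ would lose with every $\beta$ set to zero, it loses for all $(c,b)$. This is the blank case. Otherwise, $y$ loses exactly when some class that ties with it in the first two coordinates has $\beta_z=1$. If no such class holds the whole chunk, there is no vote. If one does, a vote is cast exactly when $b$ is the $c$th bit of the chunk. This is the true case.

(iii) Choose $j$ such that the largest value $v'$ of $v_z(j)$ over rivals exceeds $v_y(j)$. Necessarily $j\ne y$. Let $s$ be the most significant binary digit at which $v'$ and $v_y(j)$ differ. Then $r_y<2^s$, no rival has $a_z>a_y$, and a maximizing rival has $a_z=a_y$ and holds the whole chunk.

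For $k=y$ and with every $\beta$ set to zero, $y$ beats each rival in the second or fourth coordinate. So this channel is in the true case. The salt has these values of $j,k,s$ and the correct $b$ with probability $1/(2K^2S)$. □

### A.3 Proof of Lemma 3

Call a decision *wrong* unless it names a bit already written at that position of the tape. Stop the process after the $N$th mistake or the first wrong decision. Lemma 2 applies to every round of the stopped process.

**Concentration.** Let $\xi_t$ be adapted indicators with conditional means $p_t$. Both $\exp\sum(\xi_t-2p_t)$ and $\exp\sum(p_t/2-\xi_t)$ are supermartingales. By Ville's maximal inequality, each of

$$\sum\xi_t\le2\sum p_t+\lambda,\qquad\sum p_t\le2\sum\xi_t+2\lambda\tag{5}$$

holds for all partial sums with probability at least $1-e^{-\lambda}$.

Let $m_L$ count the mistakes in learning rounds, $\phi$ the flagged mistakes, and $\phi_L$ the flagged mistakes in learning rounds. Let $R$ count the reading rounds and $F$ the true votes. The flag does not affect the prediction, so we may reveal it last. Then (5) and Lemma 2(iii) give, at all times,

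$$\phi\le\frac{2m}B+\lambda,\qquad m_L\le2B(\phi_L+\lambda),\qquad R\le4K^2S(F+\lambda).\tag{6}$$

Now consider a channel $e$ with $P_e$ positions that has received $V_e$ votes, $F_e$ of them true. In each round, reveal whether $e$ receives a vote before revealing its position. By Lemma 2(ii) and (5), each position of $e$ has, at all times,

$$\text{at most }\ \frac{2V_e}{P_e}+\lambda\ \text{ votes, and at least }\ \frac{F_e}{2P_e}-\lambda\ \text{ true votes.}\tag{7}$$

The successive blank votes at a position are independent fair bits. By Hoeffding's inequality, except with probability $2Ne^{-\lambda}$ per position,

$$\text{for all }\nu\le N,\text{ neither value leads by more than }\sqrt{2\lambda\nu}\text{ among the first }\nu\text{ blank votes.}\tag{8}$$

All channels together have at most $K^2S2^{S-1}$ positions. So (6)–(8) hold except with probability

$$\bigl(K^2S2^S(N+1)+3\bigr)e^{-\lambda}\le\delta/2.$$

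Assume from now on that they hold.

**Decisions are correct.** By (8), a value can be decided only after it has received a true vote. Hence no decision is wrong, and every copy remains a prefix of its tape.

**Reading rounds.** Let $e$ be a channel with $F_e\ge1$. A channel whose positions are all decided receives no further votes. So just before the latest vote in $e$, some position was undecided. If it then had $\nu$ votes, (8) and the decision rule show that at most $2\sqrt{2\lambda\nu}$ of them were true. Combining this with (7),

$$\frac{F_e-1}{2P_e}-\lambda\le2\sqrt{2\lambda\Bigl(\frac{2V_e}{P_e}+\lambda\Bigr)},$$

and therefore

$$F_e\le8\sqrt{\lambda V_eP_e}+9\lambda P_e.\tag{9}$$

We may assume $m\ge B\lambda$, since (2) is otherwise immediate. Then $\phi\le3m/B$, and the tapes have total length $n\phi$. A channel with a true vote has its whole chunk written, and the chunks of one scale are disjoint. Summing over such channels,

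$$\lambda\sum_eP_e\le\lambda KSn\phi\le\eta^2m,\qquad\text{where }\eta=\frac1{100K^2S}.$$

Each mistake casts at most one vote, so $\sum_eV_e\le m$. By (9) and Cauchy–Schwarz, $F\le8\eta m+9\eta^2m\le9\eta m$. Then (6) gives

$$R\le0.36\,m+4K^2Sm/B\le m/2.$$

By Lemma 2(i), $m\le m_L+R$, so $m\le2m_L$.

**Learning rounds.** Fix $(y,z)$. Let $t<t'$ be consecutive flagged mistakes in learning rounds with label $y$ and witness $z$. Round $t$ writes $x_t$ on tape $y$, and $z$ holds that entire tape at the start of round $t'$. So the private learner of $z$ is fed $(x_t,y)$ during rounds $t,\dots,t'-1$.

At the start of round $t$, its hypothesis misclassifies this example. Either the hypothesis changes before the example is fed, which requires a mistake, or the learner errs on the example. Thus the pair $(y,z)$ accounts for at most $\mu_z+1$ flagged mistakes, and

$$\phi_L\le K\sum_z(\mu_z+1).$$

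Together with $m\le2m_L$ and (6), this proves (2). □

### A.4 Proof of Corollary 1

Fix $h\in\mathcal H$ that is correct in all but $E$ rounds. By (5), with probability at least $1-e^{-\lambda}\ge1-\delta/2$, at most $2E/B+\lambda$ of those rounds are flagged. On the event of Lemma 3, each private learner receives each tape entry at most once. Hence

$$\mu_z\le M+\alpha(2E/B+\lambda).$$

Substituting in (2) gives

$$m\le8K^2\alpha E+4B\bigl(K^2(M+1+\alpha\lambda)+\lambda\bigr),$$

and $S,\lambda=O(\log(KnT/\delta))$. □

### A.5 Proof of Lemma 4

For $1\le s\le T+1$, let $\mathcal P_s$ be the planted distribution with the rows $t<s$ of $G$ replaced by independent uniform entries. Then $\mathcal P_1$ is the planted distribution. Under $\mathcal P_{T+1}$ the samples are independent of the labels, so the fraction $\Psi$ of mistakes has mean $1/2$. Since $4T\sqrt{2/q}\le6/T^2$, it suffices to show that, for fixed labels and salts,

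$$\bigl|\mathbb E_{\mathcal P_s}\Psi-\mathbb E_{\mathcal P_{s+1}}\Psi\bigr|\le4\sqrt{2/q}.\tag{10}$$

**Variables.** Let $I=\{i<s:y_i\ne y_s\}$. Divide the data into three parts:

- $w=(u_s,(p_s(i))_{i\in I})$;
- the past $\pi$, consisting of $x_1,\dots,x_{s-1}$ and the rest of $x_s$;
- the future $\omega$, consisting of the hidden vectors $b,c$ and the samples $x_{s+1},\dots,x_T$.

The pair $(\pi,\omega)$ has the same law under both distributions. The past is uniform and independent of $(b,c)$.

Write $z(w)=(\langle u_s,k_i\rangle+p_s(i))_{i\in I}$. Given $(\pi,\omega)$, the variable $w$ is uniform under $\mathcal P_{s+1}$. Under $\mathcal P_s$ it has density $1+\Gamma_\omega(z(w))$ with respect to the uniform law, where

$$\Gamma_\omega(z)=q^{|I|}\Pr_{a\in\mathbb F_q}[\,b_I+ac_I=z\,]-1.$$

Below, $\mathbb E_w$ and $\mathbb E_z$ denote uniform averages, and $\mathbb E_\omega$ is conditional on $\pi$.

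**Removing round $s$.** The *outcome* of a round records whether it was a mistake and whether it caused an update. We can write

$$\Psi=\sum_og_o(\pi,w)\,\Phi_o(\pi,\omega,w),$$

a sum of at most four terms. Here $g_o$ indicates that round $s$ has outcome $o$, and $\Phi_o\in[0,1]$ is the value of $\Psi$ when that outcome is forced. The indicator $g_o$ does not depend on $\omega$.

Fix $o$, write $\Phi=\Phi_o$, and let $\varepsilon$ be the contribution of this term to the difference in (10). By Cauchy–Schwarz,

$$\varepsilon^2\le\mathbb E_\pi\mathbb E_w\Bigl(\mathbb E_\omega\bigl[\Phi\,\Gamma_\omega(z(w))\bigr]\Bigr)^2=\mathbb E_{\pi,\omega,\omega'}\,\mathbb E_w\bigl[J(w)\,(\Gamma_\omega\Gamma_{\omega'})(z(w))\bigr].\tag{11}$$

Here $\omega,\omega'$ are independent given $\pi$, and $J(w)=\Phi(\pi,\omega,w)\Phi(\pi,\omega',w)$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Expand $\Gamma_\omega\Gamma_{\omega'}$ in the characters $\chi(\xi\cdot z)$ for $\xi\in\mathbb F_q^I$. There are at most $q^T$ coefficients, each of modulus at most $q^{2T}$.

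**The term $\xi=0$.** Its contribution to (11) is

$$\mathbb E_\pi\mathbb E_w\mathbb E_z\Bigl(\mathbb E_\omega\bigl[\Phi(\pi,\omega,w)\,\Gamma_\omega(z)\bigr]\Bigr)^2,\tag{12}$$

where $z$ is now independent of $w$. Fix $\pi$ and $w$, and take any real $f$ with $\mathbb E_zf^2=1$. Then

$$\mathbb E_z[f\,\Gamma_\omega]=\frac1q\sum_af(b_I+ac_I)-\mathbb E_zf.$$

The $q$ points $b_I+ac_I$ are uniform and pairwise independent, so this quantity has second moment at most $1/q$. Since $|\Phi|\le1$, we get $\bigl|\mathbb E_z\bigl[f\,\mathbb E_\omega[\Phi\Gamma_\omega]\bigr]\bigr|\le q^{-1/2}$. Taking the supremum over $f$ shows that (12) is at most $1/q$.

**Decomposing the later rounds.** Let $V$ consist of all the samples except $w$ and the $x_i$ with $i\in I$. Say that a function has *weight* at most $W$ if it is a finite sum

$$\sum_\alpha\zeta_\alpha A_\alpha(V,w)\,C_\alpha(\pi,\omega),\qquad|A_\alpha|,|C_\alpha|\le1,\quad\sum_\alpha|\zeta_\alpha|\le W,$$

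with constants $\zeta_\alpha$. Weight is subadditive and submultiplicative. We claim that $\Phi$ has weight at most $q^T$.

Fix a sequence of outcomes for all rounds other than $s$. There are at most $4^T$ such sequences. The indicator that the rounds before $s$ follow the sequence is a function of $\pi$. The sequence determines which rounds contribute to each dictionary. So in a round $t>s$, the code length of class $y_s$ is a function of $(V,w)$, and that of the other class is a function of $(\pi,\omega)$. The indicator of the prescribed outcome is a product of at most two comparisons between such functions, one of them possibly shifted by $\rho$.

There are at most $q^{29T^2}$ streams with the fixed labels. The values in one comparison can therefore be replaced by their ranks $X$ and $Y$, written with $H=O(T^2\log T)$ binary digits, most significant first. We have

$$\mathbf 1[X<Y]=\sum_{i=1}^H\mathbf 1[X_i=0]\,\mathbf 1[Y_i=1]\;\mathbb E_\tau\bigl[\tau(X_{<i})\,\tau(Y_{<i})\bigr],$$

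where $\tau$ assigns independent uniform signs to binary strings. So each comparison, strict or not, has weight at most $H+1$. The outcomes determine $\Psi\in[0,1]$. Thus $\Phi$ has weight at most $4^T(H+1)^{2T}$, which is at most $q^T$ for large $T$.

**The terms $\xi\ne0$.** By the claim, $J$ is a combination, with total weight at most $q^{2T}$, of bounded functions $A(V,V',w)$ multiplied by bounded factors that do not involve $w$. For one such $A$, put $\kappa=\sum_{i\in I}\xi_ik_i$. Then

$$\mathbb E_w\bigl[A\,\chi(\xi\cdot z(w))\bigr]=\mathbb E_w\Bigl[A\,\chi\Bigl(\langle u_s,\kappa\rangle+\sum_{i\in I}\xi_ip_s(i)\Bigr)\Bigr]\tag{13}$$

is a Fourier coefficient of $A(V,V',\cdot)$.

Condition on all of $\pi$ except $(k_i)_{i\in I}$. In both futures, condition also on $k_t$, $u_t$, row $t$ of $G$, and the products $\langle u_t,k_i\rangle$, for all $t>s$ and $i\in I$. This fixes $V$ and $V'$. The vectors $k_i$ for $i\in I$ remain independent, and each is uniform on a coset of one common subspace of dimension at least $14T-2T=12T$. Since $\xi\ne0$, the vector $\kappa$ is also uniform on such a coset. By Parseval's identity, the expected modulus of (13) is at most $q^{-6T}$.

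The terms with $\xi\ne0$ therefore contribute at most

$$q^T\cdot q^{2T}\cdot q^{2T}\cdot q^{-6T}\le1/q$$

to (11). Hence $\varepsilon^2\le2/q$, and summing over $o$ proves (10). □

### A.6 Proof of Lemma 5

We use induction on $r$. Part (a) is trivial for $r=0$. For $r\ge1$ it is part (b) for $r-1$, because $m_{r-1}=2m_r$ and $3W_{r-1}=U_r$. It remains to derive (b) from (a). Note that $W_r$ is an integer and $m_rU_r\le W_r$.

Let $Z$ be an $m_r$-cell. If its rank is less than $r$, part (a) suffices, so suppose its rank is $r$. Call an adopted cell $C$ of rank $r$ *thick* if $\operatorname{rk}(C\cap Z)=r$. Let $e$ be the entry whose arrival causes the first thick adoption. We count the entries of level greater than $r$ in $Z$.

Consider the state just before $e$ arrives, or the final state if there is no such $e$. Since $Z$ cannot be adopted, at most $W_r-1$ of the counted entries lie outside the adopted cells of rank $r$. There are at most $N_0/W_r$ such cells and none is thick. By (a), each contains at most $U_r$ counted entries. Including $e$, this gives at most

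$$(W_r-1)+(N_0/W_r)U_r+1=2W_r.$$

Every later counted entry lies outside the thick cell $C$, since otherwise its level would be at most $r$. So it lies in $Z\setminus g$ for one of the at most $m_r$ sets $g$ defining $C$. The set $Z\cap g$ contains $Z\cap C$ and so has rank $r$. By (4), $Z\setminus g$ has rank less than $r$. By (a), these entries number at most $m_rU_r\le W_r$. □

### A.7 Proof of Theorem 3

MDL-PA is a deterministic online learner, so $d(\mathcal H)<\infty$ is necessary. Conversely, let $d=d(\mathcal H)$ be finite.

**The rank is finite.** We use the counting argument of [3]. Suppose $\mathcal G$ shatters a Littlestone tree of depth $T$. Each branch is realized by some set $h^{-1}(y)$ or its complement. Run an optimal learner for $\mathcal H$ along the branch, with labels from $h$. The branch can be recovered from $y$, the choice of set or complement, and the rounds and correct labels of at most $d$ mistakes. Hence

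$$2^T\le2K(KT+1)^d,$$

so the Littlestone dimension of $\mathcal G$ is bounded in terms of $d$ and $K$. The dual Littlestone dimension of any set system is bounded by a function of its Littlestone dimension [4] (see also [7]). Thus $\Delta$ is bounded as claimed.

**The updates are few.** Suppose $N_0$ updates occur. Consider the stream up to the last of them, and let $h\in\mathcal H$ realize it. Write $g_z=h^{-1}(z)$.

Let class $z$ adopt a cell $C$ of rank $r$. Then $C\cap g_z$ contains at least $W_r>U_r$ entries of $D^z$ of level greater than $r$. By Lemma 5(a), $C\cap g_z$ has rank $r$. By (4), $C\setminus g_z$ has rank less than $r$.

Consider an update that appends $x$ to $D^y$ with level at most $\Delta$. By Lemma 1, some class $z\ne y$ gives $x$ a cost $r$ no greater than this level. So $x\in C\setminus g_z$ for a cell $C$ of rank $r$ adopted by $z$. By Lemma 5(a) applied to $D^y$, each adopted cell causes at most $U_r$ such updates for each $y$. All classes together adopt at most $N_0/W_r$ cells of rank $r$. These updates therefore number at most

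$$K\sum_r\frac{N_0}{W_r}U_r=K\sum_rW_r\le2KW_\Delta.$$

By Lemma 5(b) applied to the cell $\mathcal X$, each class also has at most $3W_\Delta$ entries of level $\Delta+1$. The total is at most $5KW_\Delta=5N_0/6$, a contradiction. □

## B Limitations

Our compressors are designed to establish what Algorithm 1 can do. They do not improve on their base code $L_0$, and our upper bounds do not explain the empirical performance of Lempel-Ziv dictionaries on natural data.

Theorem 1 requires salts, a known bound $M$, and compressors that know their own label. Its constants and its dependence on $K$ have not been optimized.

The matching lower bound concerns binary partial classes. For total classes, the bound of Theorem 3 is doubly exponential in $\Delta$, its compressor need not be efficient or even computable, and the optimal rate is unknown.
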